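# Testing for graph differences with the desparsified lasso: a disproof and a short proof for a corrected test

Claude

*Autonomous unpublished manuscript*

**Abstract:** Waldorp's Theorem 3 asserts that a standardised Frobenius distance between desparsified nodewise regression coefficients is asymptotically standard normal when the graphs are equal. The theorem is false, so no proof of it as stated can be given. Its hypotheses force the number of nodes to be bounded, and the statistic is then bounded below by a constant. Removing the responsible hypothesis does not help, because the statistic can then converge to zero. We recover the intended conclusion for a modified statistic, in which all groups are desparsified around one pilot fit and the squared distance is replaced by an inner product between two half samples. This statistic has a standard normal null limit for any fixed number of groups, with no condition on dimension, sparsity or the size of the eigenvalues. The proof uses one fourth moment inequality and Lyapunov's theorem.

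**Keywords and phrases:** desparsified lasso, Gaussian graphical models, cross U-statistics, high-dimensional inference.

## 1. Introduction

Networks of brain regions or of psychiatric symptoms are often estimated in several populations, and one then asks whether the populations share a network. For Gaussian data a network can be described by regressing each variable on all the others (Meinshausen and Bühlmann, 2006). The desparsified lasso gives approximately normal estimates of the individual coefficients, even with more nodes than observations (Zhang and Zhang, 2014; van de Geer et al., 2014).

A global comparison has to combine these coefficients. For covariance matrices, Schott (2007) and Li and Chen (2012) use sums of squared differences. For graphs, Xia, Cai and Cai (2015) use a maximum, and Städler and Mukherjee (2017) use a likelihood ratio after screening on part of the data. Waldorp (n.d.) applies Schott's approach to the desparsified lasso, and his main result, Theorem 3, claims a standard normal limit. We show that this conclusion fails for every sequence of models satisfying its hypotheses. Our positive result therefore concerns a different statistic. It holds under weaker hypotheses and, like the original proposal, needs neither degrees of freedom nor the inverse of a parameter covariance matrix.

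The main device is due to Kim and Ramdas (2024): an inner product of estimates from two half samples is a linear statistic once we condition on one half. They treat, among other problems, a one-sample test for a Gaussian covariance matrix. Shekhar, Kim and Ramdas (2022) give a two-sample version for kernels. These are the closest precedents for our proof. To apply the device to nodewise regression, we evaluate all groups at a common fit, as in a score test, so that the lasso bias cancels exactly. A related common transformation of two samples appears in Shu and Zhu (2026). We also use a ratio estimator, with its classical variance estimate (Cochran, 1977), so that the groups may have different residual variances.

## 2. Undirected graphical models

Let $V=\{1,\dots,p\}$ with $p\ge3$. We observe a fixed number $q\ge2$ of independent groups. Group $j$ consists of $n_j$ independent rows from $N_p(0,\Sigma_j)$, where $\Sigma_j$ is positive definite with inverse $\Theta_j$. Limits are taken as $n=\min_j n_j\to\infty$, and both $p$ and $\Sigma_j$ may depend on $n$.

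The regression of node $s$ on the other nodes has coefficients $\beta_{j,st}=-\Theta_{j,st}/\Theta_{j,ss}$ and residual variance $1/\Theta_{j,ss}$. The nonzero coefficients are the edges of the graph. We collect the coefficients in a $p\times p$ matrix $B_j$ with zero diagonal, and test

$$H_0:B_1=\dots=B_q.$$

Waldorp makes the following assumptions for each group.

**Assumption 1** (Model) The rows are Gaussian as above, and the $p$ regressions have a common residual variance $\sigma_j^2$.

**Assumption 2** (Covariance) Both $1/\lambda_{\min}(\Sigma_j)$ and $\max_s\Sigma_{j,ss}$ are bounded.

**Assumption 3** (Sparsity) The maximal degree is $o(n^{1/3}/\log(p-1))$.

His Theorem 3 adds the condition

$$\operatorname{tr}(\Sigma_j)^2=O(1).\tag{1}$$

The notation $\operatorname{tr}(A)^2$ could mean $(\operatorname{tr}A)^2$ or $\operatorname{tr}(A^2)$. Our disproof covers either reading at each occurrence.

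Assumption 1 gives

$$\Sigma_j=\sigma_j^2(I-B_j)^{-1}.\tag{2}$$

Under that assumption, $H_0$ therefore says exactly that $\Sigma_1,\dots,\Sigma_q$ are proportional.

## 3. Estimation of graph parameters

### 3.1. Separate nodewise regressions

Let $X$ be a data matrix with $n$ rows, and put $\hat\Sigma=X^{\mathsf T}X/n$. The lasso estimate $\hat\beta_{L,s}$ minimises

$$\|X_s-X_{\setminus s}\beta\|_2^2/n+\lambda\|\beta\|_1 .$$

Its desparsified version is

$$\hat\beta_s=\hat\beta_{L,s}+\hat\Theta_sX_{\setminus s}^{\mathsf T}(X_s-X_{\setminus s}\hat\beta_{L,s})/n.\tag{3}$$

Here $\hat\Theta_s$ is an approximate inverse of $\hat\Sigma_{\setminus s,\setminus s}$. To obtain its row $t$, regress $X_t$ by the lasso on the columns other than $s$ and $t$, with minimiser $\hat\gamma$ and minimum $\hat\tau^2$. The row has $1/\hat\tau^2$ on the diagonal and $-\hat\gamma/\hat\tau^2$ elsewhere.

The covariance estimate associated with (3) is a multiple of $\hat\Omega_s=\hat\Theta_s\hat\Sigma_{\setminus s,\setminus s}\hat\Theta_s^{\mathsf T}$. Applying these definitions to group $j$ gives $\hat B_j$ and $\hat\Omega_{j,s}$.

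### 3.2. Nodewise regressions with a common pilot

Set aside some rows, for instance a third of group 1. From them compute lasso estimates $\bar\beta_s$, collected in $\bar B$, and approximate inverses $\bar\Theta_s$. We call these the *pilot*. For the null distribution, any function of the rows set aside will serve, provided that some $\bar\Theta_s$ is nonzero. This holds for the construction above, which has a positive diagonal.

Divide the remaining rows of group $j$ into two halves of $m_j$ rows each, dropping one row if necessary, and let $m=\min_jm_j$. Write $P_j^{(a)}f$ for the average of a function $f$ over half $a\in\{1,2\}$ of group $j$.

For $x\in\mathbb R^p$, let $w(x)=\|x\|_2^2/p$. Let $h(x)$ be the $p\times p$ matrix with zero diagonal whose row $s$ has off-diagonal part

$$\bar\Theta_s\,x_{\setminus s}\,(x_s-x_{\setminus s}^{\mathsf T}\bar\beta_s).$$

Our estimates are

$$\hat B_j^{(a)}=\bar B+\frac{P_j^{(a)}h}{P_j^{(a)}w}.\tag{4}$$

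This is the correction (3), started from the pilot and applied to a half sample rescaled to have mean square one. Given the pilot, $w$ and all entries of $h$ are quadratic forms in $x$.

## 4. Comparing graphs

We begin with the original statistic. Let $\hat\sigma_j^2$ be the average of the $p$ column variances in group $j$, each with divisor $n_j$, and put $A_{js}=\hat\sigma_j^2\hat\Omega_{j,s}/n_j$. Waldorp's equation (13) and its extension to $q$ groups are

$$T_{ij}=\frac{\|\hat B_i-\hat B_j\|_F^2-\sum_s(\operatorname{tr}A_{is}+\operatorname{tr}A_{js})}{\sqrt{\sum_s\big[\operatorname{tr}(A_{is})^2+\operatorname{tr}(A_{js})^2+\operatorname{tr}A_{is}\operatorname{tr}A_{js}\big]}},\qquad T=\binom q2^{-1/2}\sum_{i<j}T_{ij}.\tag{5}$$

His Theorem 3 claims that $T\xrightarrow{d}N(0,1)$ under $H_0$, Assumptions 1–3 and (1). These hypotheses can be met, for example by $\Sigma_1=\dots=\Sigma_q=I_p$ with $p$ fixed.

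**Theorem 1** Whenever $T$ is defined, $T\ge-pq$. Assumption 2 and (1) imply that $p$ is bounded. Under these hypotheses, therefore, $T$ does not converge in distribution to $N(0,1)$, even along a subsequence.

A proof is in Section 6. The original argument applies the Hájek–Šidák theorem to products of residuals $\varepsilon_i\varepsilon_k$ as though they were independent, but products that share a factor are dependent. It also omits the dependence between different nodes, and between comparisons that share a group.

To correct the test, we keep the sum of pairwise squared distances but take the two factors of each square from different halves. With $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$, define

$$U=\sum_{i<j}\big\langle\hat B_i^{(1)}-\hat B_j^{(1)},\ \hat B_i^{(2)}-\hat B_j^{(2)}\big\rangle.$$

Abbreviate $P_j^{(2)}$ to $P_j$, and put

$$W_j=\sum_{i=1}^q\big(\hat B_j^{(1)}-\hat B_i^{(1)}\big),\qquad g_j(x)=\langle W_j,h(x)\rangle,\qquad R_j=\frac{P_jg_j}{P_jw}.$$

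Since $\sum_jW_j=0$, we have

$$U=\sum_j\langle W_j,\hat B_j^{(2)}\rangle=\sum_jR_j.$$

Thus $U$ is a sum of $q$ ratios of sample means, and we standardise it accordingly:

$$T^*=\frac{U}{\sqrt{\hat\psi}},\qquad\hat\psi=\sum_{j=1}^q\frac{P_j\big[(g_j-R_jw)^2\big]}{m_j(P_jw)^2}.\tag{6}$$

Set $T^*=0$ if $\hat\psi=0$. Multiplying all $\bar\Theta_s$ by one positive constant leaves $T^*$ unchanged, so the pilot need not be rescaled.

**Theorem 2** Suppose that $\Sigma_1,\dots,\Sigma_q$ are proportional. In particular, this covers $H_0$ under Assumption 1, and it covers $\Theta_1=\dots=\Theta_q$ with arbitrary residual variances. If $m\to\infty$, then

$$T^*\xrightarrow{d}N(0,1)$$

for every sequence of dimensions, positive definite covariance matrices and pilots.

The proof is in Section 6. It does not use Assumptions 2 and 3, condition (1), or any balance between group sizes. The test rejects when $T^*>\Phi^{-1}(1-\alpha)$. Its power is treated in the Appendix.

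## 5. The empty graph

One might suspect that (1) is a misprint, and that $T$ becomes standard normal when $p$ grows. The graph without edges, which satisfies Assumptions 1–3 in every dimension, rules this out.

**Proposition 3** Let $q=2$, $n_1=n_2=n$ and $\Sigma_1=\Sigma_2=I_p$.

(a) Let $p$ be fixed, let all penalties be $O(n^{-1/2})$, and put $d=p(p-1)/2$. With $\operatorname{tr}(A)^2$ read as $(\operatorname{tr}A)^2$,

$$T\xrightarrow{d}\frac{4(\chi_d^2-d)}{(p-1)\sqrt{3p}}.$$

(b) Let $p\to\infty$ with $p=o(n^2)$, and let all penalties be at least $8\sqrt{\log(p)/n}$. Under either reading, $T\to0$ in probability.

The limit in (a) has variance $16/(3(p-1))$. For $p=64$, the size used in Waldorp's simulations, its standard deviation is about $0.29$. Part (b) includes $p>n$ and penalties of the order that he prescribes.

## 6. Proofs

**Proof** (Theorem 1) Fix $i<j$. The matrices $A_{is}$ and $A_{js}$, $s\in V$, are positive semidefinite. List all their eigenvalues as $a_1,\dots,a_N\ge0$, where $N=2p(p-1)$. The numerator of $T_{ij}$ is at least $-\sum_ka_k$. Under either reading, the denominator is at least $(\sum_ka_k^2)^{1/2}$. The Cauchy–Schwarz inequality gives $T_{ij}\ge-\sqrt N$, and hence

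$$T\ge-\sqrt{p(p-1)q(q-1)}\ge-pq.$$

Next,

$$p\,\lambda_{\min}(\Sigma_j)^2\le\operatorname{tr}(\Sigma_j^2)\le(\operatorname{tr}\Sigma_j)^2.$$

So Assumption 2 and (1) give $p\le p_0$ for a constant $p_0$. The event $T<-p_0q$ then has probability zero for every $n$, whereas $\Phi(-p_0q)>0$. □

**Proof** (Theorem 2) Let $f$ be a quadratic form in a centred Gaussian vector. After diagonalisation, $f=\sum_ka_k\zeta_k^2$ with independent standard normal $\zeta_k$. The second and fourth cumulants of $\zeta_k^2$ are $2$ and $48$, so

$$\operatorname{var}f=2\sum_ka_k^2,\qquad\mathbb E(f-\mathbb Ef)^4=3(\operatorname{var}f)^2+48\sum_ka_k^4\le15(\operatorname{var}f)^2.\tag{7}$$

If $f\ge0$, then all $a_k\ge0$ and $\operatorname{var}f\le2(\mathbb Ef)^2$.

*Centring.* Multiplying the non-pilot rows of a group by a positive constant changes neither (4) nor (6). We may therefore suppose that these rows have covariance $\Gamma_j=p\Sigma_j/\operatorname{tr}\Sigma_j$. Write $\mathbb E_j$ for integration over $x\sim N_p(0,\Gamma_j)$. Then $\mathbb E_jw=1$ and $\mathbb E_jw^2\le3$.

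Condition on the pilot and on all first halves, so that the $g_j$ are fixed quadratic forms. Put

$$\mu_j=\mathbb E_jg_j,\qquad f_j=g_j-\mu_jw,\qquad v_j=\mathbb E_jf_j^2,\qquad\psi=\sum_jv_j/m_j.$$

Each $f_j$ is a quadratic form with $\mathbb E_jf_j=0$, and

$$U-\sum_j\mu_j=\sum_j\frac{P_jf_j}{P_jw}.\tag{8}$$

*The variances are positive almost surely.* If $v_j=0$, then $g_j=\mu_jw$ identically. By (4), $\langle W_j,\hat B_i^{(1)}-\bar B\rangle=\mu_j$ for every $i$, and taking differences gives $\|W_j\|_F^2=0$.

Given only the pilot and the other groups, $W_j=0$ means that $P_j^{(1)}(h-Cw)=0$ for a certain fixed matrix $C$. Choose $s$ with $\bar\Theta_s\ne0$. Row $s$ of $h$ is not identically zero, but it vanishes at the coordinate vector $e_s$, where $w\neq0$. Hence $h-Cw$ is not the zero polynomial. So $W_j=0$ imposes a nontrivial polynomial equation on the first half of group $j$, which has probability zero.

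*The limit.* For each $n$, fix any values of the conditioning variables for which all $v_j>0$. The variable $Z=\psi^{-1/2}\sum_jP_jf_j$ is a sum of independent centred terms with total variance one. By (7), their fourth moments add up to at most

$$\frac{15}{\psi^2}\sum_j\frac{v_j^2}{m_j^3}\le\frac{15}{m}.$$

Lyapunov's theorem gives $Z\xrightarrow{d}N(0,1)$. The inequalities of Chebyshev and Markov, with (7), give

$$P_jw=1+o_p(1),\quad P_jw^2=O_p(1),\quad P_jf_j=O_p\big(\sqrt{v_j/m_j}\big),\quad P_jf_j^2=v_j(1+o_p(1)).$$

Since $v_j/m_j\le\psi$, expression (8) equals $\sqrt\psi\,(Z+o_p(1))$. Moreover,

$$g_j-R_jw=f_j-w\,\frac{P_jf_j}{P_jw},$$

and the subtracted function has empirical mean square $O_p(v_j/m_j)=o_p(v_j)$. It follows that

$$\hat\psi/\psi\xrightarrow{p}1,\qquad\frac{U-\sum_j\mu_j}{\sqrt{\hat\psi}}\xrightarrow{d}N(0,1).\tag{9}$$

The conditioning values were arbitrary, so the convergence is uniform in them, and (9) also holds unconditionally.

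Finally, if the $\Sigma_j$ are proportional, then the $\Gamma_j$ coincide. Hence $\sum_j\mu_j=\langle\sum_jW_j,\mathbb E_1h\rangle=0$. This is the only use of the null hypothesis. □

**Proof** (Proposition 3) (a) In either group, let $b=X_{\setminus s}^{\mathsf T}(X_s-X_{\setminus s}\hat\beta_{L,s})/n$. The optimality conditions of the lasso give $\|b\|_\infty\le\lambda/2$. The least squares estimate is $\hat\beta_{L,s}+(\hat\Sigma_{\setminus s,\setminus s})^{-1}b$, so it is within $O_p(n^{-1/2})$ of the lasso. The same holds for the regressions defining $\hat\Theta_s$, and thus $\hat\Theta_s\xrightarrow{p}I$.

Consequently (3) differs from least squares by $o_p(n^{-1/2})$, and $\hat\beta_{st}=\hat\Sigma_{st}+o_p(n^{-1/2})$. The variables $\sqrt n\,\hat\Sigma_{st}$, $s<t$, are asymptotically independent standard normals. There are two independent groups and each pair of nodes occurs twice, so $n\|\hat B_1-\hat B_2\|_F^2\xrightarrow{d}4\chi_d^2$. Substituting this and $nA_{js}\xrightarrow{p}I_{p-1}$ in (5) proves (a).

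(b) Write $S_j=X_j^{\mathsf T}X_j/n$. Let $\mathcal E$ be the event that

$$\tfrac12\le S_{j,tt}\le2,\qquad|S_{j,st}|<4\sqrt{\log(p)/n}\qquad\text{for all }j\text{ and }s\ne t.$$

Given column $t$, the variable $S_{j,st}$ is $N(0,S_{j,tt}/n)$. Chi-square and normal tail bounds give $\mathbb P(\mathcal E^c)\le4pe^{-cn}+4p^{-2}\to0$, for an absolute constant $c>0$. On $\mathcal E$, every penalty exceeds $2\max_{s\ne t}|S_{j,st}|$, so every lasso estimate is zero. Therefore

$$\hat\beta_{j,st}=S_{j,st}/S_{j,tt},\qquad\operatorname{tr}\hat\Omega_{j,s}=\sum_{t\ne s}1/S_{j,tt}.$$

The product term in (5) alone shows that, on $\mathcal E$, $n$ times the denominator is at least $\hat\sigma_1\hat\sigma_2(p-1)\sqrt p/2$. Since $np\hat\sigma_j^2\sim\chi^2_{p(n-1)}$,

$$1-\hat\sigma_j^2=O_p\big(n^{-1}+(np)^{-1/2}\big).\tag{10}$$

It remains to show that $n$ times the numerator is $o_p(p^{3/2})$.

Stack the columns of the two groups as $z_s=(X_{1,s},X_{2,s})\in\mathbb R^{2n}$, and define

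$$r_t=\frac1{S_{1,tt}}+\frac1{S_{2,tt}},\qquad u_t=\frac1{\sqrt{nr_t}}\Big(\frac{X_{1,t}}{S_{1,tt}},-\frac{X_{2,t}}{S_{2,tt}}\Big),\qquad\xi_{st}=(u_t^{\mathsf T}z_s)^2-1.$$

The unit vector $u_t$ depends only on $z_t$. On $\mathcal E$, $n$ times the numerator equals

$$2\sum_{s\ne t}\xi_{st}+\sum_t(r_t-2)\sum_{s:\,s\ne t}\xi_{st}+(p-1)\sum_{j,t}\frac{1-\hat\sigma_j^2}{S_{j,tt}}.\tag{11}$$

For the first term, $\mathbb E\xi_{st}^2=2$ and $\mathbb E[\xi_{st}\mid z_t]=0$. By symmetry $\mathbb Eu_tu_t^{\mathsf T}=I/(2n)$, so $\mathbb E[\xi_{st}\mid z_s]=\|z_s\|_2^2/(2n)-1$, which has variance $1/n$. Two of the $\xi$'s with exactly one common index thus have covariance $1/n$ if that index comes first in both, and zero otherwise. Those with no common index are independent. Hence

$$\operatorname{var}\sum_{s\ne t}\xi_{st}\le4p^2+p^3/n=o(p^3).$$

In the second term of (11), each inner sum is a centred $\chi^2_{p-1}$ variable. On $\mathcal E$ we have $|r_t-2|\le2\sum_j|S_{j,tt}-1|$, and this bound has mean square $O(1/n)$. By Cauchy–Schwarz, the term is $O_p(p^{3/2}n^{-1/2})$.

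By (10), the third term is $O_p(p^2/n+p^{3/2}n^{-1/2})$. As $p=o(n^2)$, all three terms are $o_p(p^{3/2})$. □

## 7. Discussion

The statistic (5) has no standard normal limit under its stated hypotheses, and deleting the trace condition does not rescue the claim. The statistic (6) has this limit in every dimension. Its analysis needs no lasso error bounds, because under the null the error of the pilot affects all groups equally. The dependence between nodes and between comparisons is absorbed in the $q$ scalar variances $v_j$.

The correction has costs. The outcome depends on the split, and a poor pilot can reduce power, although it cannot affect the asymptotic level. Also, if residual variances vary between nodes, contrary to Assumption 1, equal coefficient matrices need not imply proportional covariance matrices. Theorem 2 does not cover that larger null hypothesis.

## Appendix

### Power of the corrected test

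Here we check that the test detects differences in the coefficients when the pilot is accurate. We require

$$\|\bar B-B_1\|_{\rm op}+\max_s\big\|\bar\Theta_s-(\Sigma_{1,\setminus s,\setminus s})^{-1}\big\|_{\rm op}=o_p(1).\tag{12}$$

For fixed $p$ and $\Sigma_1$, this holds for a lasso pilot computed from a growing number of rows of group 1 with penalties tending to zero. The reason is the comparison with least squares in the proof of Proposition 3(a). For growing $p$ it is an additional assumption; see Sun and Zhang (2013) on estimating sparse precision matrices in operator norm.

**Proposition 4** Suppose that Assumption 1 and (12) hold, that $m\to\infty$, and that all eigenvalues of the $\Sigma_j$ lie in $[1/K,K]$ for a fixed $K$. Let $\delta=\max_j\|B_j-B_1\|_F$. If $m\delta^2/p\to\infty$, then $T^*\to\infty$ in probability.

**Proof** We keep the normalisation and notation of the proof of Theorem 2. Constants depend only on $K$ and $q$.

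Write $h(x)=L(xx^{\mathsf T})$, where row $s$ of $L(A)$ has off-diagonal part $\bar\Theta_s[A(I-\bar B)^{\mathsf T}e_s]_{\setminus s}$. Then

$$\|L(A)\|_F\le\max_s\|\bar\Theta_s\|_{\rm op}\,\|I-\bar B\|_{\rm op}\,\|A\|_F.$$

Let $L_0$ be the same map with the population values in (12). Changing one factor at a time gives $\|L_0\|=O(1)$ and $\|L-L_0\|=o_p(1)$, as operators for the Frobenius norm.

Row $s$ of $L_0(\Gamma_j)$ is $(\Sigma_{1,\setminus s,\setminus s})^{-1}\Gamma_{j,\setminus s,\setminus s}(\beta_{j,s}-\beta_{1,s})$, so

$$\|L_0(\Gamma_j-\Gamma_1)\|_F\ge K^{-3}\|B_j-B_1\|_F.$$

By (2), $N_j=(I-B_j)^{-1}$ has eigenvalues in $[K^{-2},K^2]$, and $\Gamma_j=pN_j/\operatorname{tr}N_j$. The identity $N_j-N_1=N_j(B_j-B_1)N_1$ and the bound $|\operatorname{tr}A|\le\sqrt p\,\|A\|_F$ give $\|\Gamma_j-\Gamma_1\|_F=O(\delta)$.

Put $M_j=\mathbb E_jh=L(\Gamma_j)$. With probability tending to one, $\|L\|$ is bounded and

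$$D^2:=\sum_{i<j}\|M_i-M_j\|_F^2\asymp\delta^2.$$

Condition on such a pilot. For a fixed matrix $W$, the quadratic form $\langle W,h\rangle$ has variance at most $2\|\Gamma_j\|_{\rm op}^2\|L\|^2\|W\|_F^2$. Also $\operatorname{var}w=O(1/p)$ and $\|M_j\|_F^2=O(p)$. Hence

$$\mathbb E_j\langle W,h-wM_j\rangle^2=O(\|W\|_F^2).\tag{13}$$

Consider the errors

$$\Delta_j=\hat B_j^{(1)}-\bar B-M_j=\frac{P_j^{(1)}(h-wM_j)}{P_j^{(1)}w}.$$

By (13), $\langle W,\Delta_j\rangle=O_p(\|W\|_F/\sqrt m)$. Summing (13) over the coordinate matrices gives $\|\Delta_j\|_F^2=O_p(p^2/m)$. Therefore

$$\sum_j\mu_j=\sum_{i<j}\langle M_i-M_j+\Delta_i-\Delta_j,\ M_i-M_j\rangle=D^2+O_p(\delta/\sqrt m)=D^2(1+o_p(1)).$$

A last application of (13) gives

$$\psi=O\Big(\sum_j\|W_j\|_F^2/m\Big)=O_p\big(\delta^2/m+p^2/m^2\big)=o_p(\delta^4).$$

Thus $\sum_j\mu_j/\sqrt\psi\to\infty$ in probability. The result follows from (9), which was proved without the null hypothesis. □

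## References

Cochran, W. G. (1977). *Sampling Techniques*, 3rd ed. Wiley, New York.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* **30** 683–711. arXiv:2011.05068.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *The Annals of Statistics* **40** 908–940.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. *The Annals of Statistics* **34** 1436–1462.

Schott, J. R. (2007). A test for the equality of covariance matrices when the dimension is large relative to the sample sizes. *Computational Statistics & Data Analysis* **51** 6535–6542.

Shekhar, S., Kim, I. and Ramdas, A. (2022). A permutation-free kernel two-sample test. *Advances in Neural Information Processing Systems* **35**. arXiv:2211.14908.

Shu, H. and Zhu, T. (2026). High-dimensional two-sample covariance testing with null-preserving transformations. arXiv:2610.11249.

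Städler, N. and Mukherjee, S. (2017). Two-sample testing in high dimensions. *Journal of the Royal Statistical Society, Series B* **79** 225–246.

Sun, T. and Zhang, C.-H. (2013). Sparse matrix inversion with scaled Lasso. *Journal of Machine Learning Research* **14** 3385–3418.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics* **42** 1166–1202.

Waldorp, L. (n.d.). Testing for graph differences using the desparsified lasso in high-dimensional data. Manuscript, University of Amsterdam.

Xia, Y., Cai, T. and Cai, T. T. (2015). Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika* **102** 247–266.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B* **76** 217–242.
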